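# When Aggregate Sensors Have No Value in General Lotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor aimed at one contest can raise a player's payoff substantially, but many sensors report only weighted totals over several contests. We study a General Lotto game on $n$ commonly valued contests in which a Breaker sees $m$ exact linear readings of an Attacker's realized allocation. The Attacker knows the sensor. Our main result places the point where generic readings begin to matter in a narrow window. Suppose the sensor matrix is Gaussian and no contest is worth more than a fixed multiple of the average. Let $N$ be the effective number of contests, which is $n$ for equal values. With probability tending to one as $n$ grows, $0.925N$ readings leave the equilibrium payoff exactly unchanged for all budgets. In contrast, $0.955N$ readings raise the Breaker's payoff by at least a fixed factor whenever the Attacker has at least twice its budget. We also give a deterministic condition, valid in every dimension, under which a sensor has no value.

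## I. Introduction

Intelligence about an adversary often arrives in aggregate form. A regulator sees spending by category, a network operator sees traffic on shared links, and a commander sees supplies entering a region. Enough independent totals determine the opponent's plan completely. It is natural to expect that half as many still give a useful advantage. This paper shows that, for typical linear sensors known to the opponent, they give none.

We work with the General Lotto game [2], [3], in which budgets hold in expectation. Díaz-García, Paarporn and Marden [1] gave one player a sensor that reports whether the opponent's realized allocation to a single contest exceeds a threshold. They solved that game, found sizable gains, and pointed to richer information structures as the next step. Brethouwer, van Ginkel and Lindelauf [4] studied scouts that reveal a contest with some probability. In both models each observation concerns one contest.

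Here the informed player observes arbitrary linear combinations of the allocations to many contests. The opponent then has a new defense. It can correlate the contests so that each one remains unpredictable while no reading moves. Holding one total fixed is the coupling problem behind the Colonel Blotto game [5]–[7]. We ask how many totals can be held fixed at no cost.

Our main contribution is Theorem 3. For a Gaussian sensor and many equally valued contests, the answer lies between $3\pi^2/32\approx92.5\%$ and $3/\pi\approx95.5\%$ of the number of contests. Below this window the sensor has exactly zero value, and so does every collection of threshold sensors built on its readings. The theorem extends to unequal values that are at most a fixed multiple of the average. Theorem 2 converts the coupling problem into payoffs for every linear sensor, and Theorem 4 gives a zero-value condition for a specified sensor.

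The closest technical work is on projection pursuit [8]–[10]. It asks which empirical distributions a single vector in a random subspace can approximate in the large-dimension limit. The Wasserstein bound of Montanari and Zhou [9] gives the constant $3/\pi$ for that question, and the variance constraint in our Lemma 3 appears in their control problem [10]. The game requires more. Every coordinate must have an exactly uniform law at finite $n$, and the converse must exclude lotteries over vectors of different shapes.

## II. Model

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### A. The General Lotto Game

Players $A$ and $B$ have budgets $X_A,X_B>0$ and compete over $n$ contests with values $v_i>0$, where $\sum_iv_i=1$. Let $\mathbb F(X)$ be the set of distributions on $\mathbb R^n_{\ge0}$ whose expected total is at most $X$. The players independently draw $x\sim F_A\in\mathbb F(X_A)$ and $y\sim F_B\in\mathbb F(X_B)$. Player $B$ receives
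$$U_B=\mathbb E\sum_iv_i\mathbf 1\{y_i\ge x_i\},$$
and player $A$ receives $1-U_B$.

**Theorem 1 ([2], [3]).** *The equilibrium payoff of player $B$ is*
$$U_B^*(X_A,X_B)=\begin{cases}X_B/(2X_A),&X_B\le X_A,\\ 1-X_A/(2X_B),&X_B\ge X_A.\end{cases}$$

### B. General Lotto Games with Aggregate Information

A *sensor* is a matrix $H\in\mathbb R^{m\times n}$ with columns $h_i$, known to both players. Play proceeds as follows.

1. The Attacker $A$ chooses $F_A\in\mathbb F(X_A)$.
2. An allocation $x\sim F_A$ is drawn, and the Breaker $B$ observes $s=Hx$.
3. The Breaker draws $y$ from a distribution $F_{B|s}\in\mathbb F(X_B)$ that depends measurably on $s$.

As in [1], the Breaker's budget applies separately to each signal. We denote the value of the game by $U_B^*(X_A,X_B,H)$. The sensor is *worthless* if this value equals $U_B^*(X_A,X_B)$ for all budgets. In that case every quantized or noisy version of its readings is also worthless.

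## III. Results

Call a random vector $\xi\in\mathbb R^n_{\ge0}$ with finite mean *concealed* if $H\xi$ is almost surely constant. Define
$$\kappa=\inf\Big\{\mathbb E\|\xi\|_1:\ \xi\text{ is concealed and }\ \mathbb P[\xi_i\le t]\le\frac{t}{2v_i}\ \text{ for all }i\text{ and }t\ge0\Big\}.$$
This is the cost of dominating the classical marginals $\mathrm{Unif}[0,2v_i]$ without moving a reading. Domination gives $\kappa\ge1$, and the choice $\xi=2v$ gives $\kappa\le2$.

**Theorem 2.** *For every sensor and all budgets the game has a value, and*
$$U_B^*(X_A,X_B)\le U_B^*(X_A,X_B,H)\le U_B^*(X_A,\kappa X_B).$$
*The second inequality is an equality when $X_A\ge2X_B$. In particular, $H$ is worthless if and only if $\kappa=1$.*

Let $N=1/\sum_iv_i^2$ be the *effective number of contests*. Below, "with high probability" means with probability tending to one as $n\to\infty$, uniformly over the admissible $m$ and $v$.

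**Theorem 3.** *Fix $D\ge1$ and $\alpha>0$. Suppose that $v_i\le D/n$ for all $i$ and that $H$ has independent standard Gaussian entries.*

1. *If $\alpha<3\pi^2/32$ and $m\le\alpha N$, then $H$ is worthless with high probability.*
2. *If $\alpha>3/\pi$ and $m\ge\alpha N$, then $\kappa\ge1+c$ with high probability, where $c>0$ depends only on $\alpha$ and $D$.*

Only the row space of $H$ matters, and it is uniformly distributed. Thus the theorem describes all but a vanishing fraction of the sensors of a given rank. The next result requires neither randomness nor a bound on the values.

**Theorem 4.** *Let $a_i=v_ih_i$. Suppose there are weights $w_i\in(0,1/100]$ such that*
$$\frac{(a_i\cdot y)^2}{w_i^2}\le\sum_j\frac{(a_j\cdot y)^2}{w_j}\qquad\text{for all }i\text{ and all }y\in\mathbb R^m.\tag{1}$$
*Then $H$ is worthless.*

With all weights equal to $1/100$, condition (1) says that no contest supplies more than 1% of the sum of squares in any combination of readings. The proofs of Theorem 3(1) and Theorem 4 show that an exact equilibrium exists. They do not give an efficient way to sample it.

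## IV. Numerical Examples

Take equal values and $X_A=2X_B$, so that the Breaker's payoff is $\kappa/4$. A sensor that watches $m$ contests directly forces $\xi_i\ge2v_i$ on those contests and leaves the others free. It therefore has $\kappa=1+m/n$. The table compares its payoff with that of a Gaussian sensor. The last row holds with high probability.

| $m/n$ | 0 | 0.50 | 0.92 | 0.96 | 1 |
|---|---|---|---|---|---|
| Direct observation | 0.25 | 0.375 | 0.48 | 0.49 | 0.50 |
| Gaussian readings | 0.25 | 0.25 | 0.25 | above 0.25 | 0.50 |

At $m=0.92n$, direct observation nearly doubles the payoff, while the same number of generic readings leaves it unchanged.

Unequal values move the window. If one tenth of the contests share half of the value equally, and the rest share the other half equally, then $N=0.36n$. The window then lies between $0.333n$ and $0.344n$.

For a deterministic example, take equal values and let each reading be the total in a zone. Suppose each contest lies in at most $t$ zones, and each zone has at least $100t$ contests of its own. Then $(h_i\cdot y)^2\le t|y|^2$ and $\sum_j(h_j\cdot y)^2\ge100t|y|^2$. Theorem 4 applies however many zones there are.

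## V. Analysis

The argument has four parts.

- We express the value through concealed allocations.
- We reduce zero value to an inequality for test functions.
- For Gaussian sensors, we obtain that inequality from the second-order conditions at a maximum.
- For sensors satisfying (1), we construct the Attacker's strategy one binary digit at a time.

### A. An Optimization Problem for the Value

For a concealed $\xi$, define its cost and its concession by
$$c(\xi)=\mathbb E\|\xi\|_1,\qquad q(\xi)=\sum_iq_i,\qquad q_i=\sup_{t\ge0}\Big(v_i\mathbb P[\xi_i\le t]-\frac t2\Big).$$
Thus $\kappa$ is the infimum of $c(\xi)$ subject to $q(\xi)=0$.

**Lemma 1.** *The value exists and equals $\sup_{\mu\ge0}[\varphi(\mu)-\mu X_A]$, where*
$$\varphi(\mu)=\inf_{\xi\text{ concealed}}\Big[q(\xi)+\sqrt{2\mu X_B\,c(\xi)}\Big].$$

Lemma 1 and Theorem 2 are proved in Appendix A.

### B. Uniform Marginals with Constant Readings

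Let $\Omega=\{z\in[-1,1]^n:\sum_iz_iv_ih_i=0\}$.

**Lemma 2.** *If some random $Z\in\Omega$ has all marginals uniform on $[-1,1]$, then $\kappa=1$. Such a $Z$ exists provided that, for all continuous even functions $g_1,\dots,g_n$ with $\int_0^1g_i=0$, some $z\in\Omega$ satisfies $\sum_ig_i(z_i)\le0$.*

*Proof.* For the first claim take $\xi_i=v_i(1+Z_i)$. For the second, consider the tuples of laws of $|Z_1|,\dots,|Z_n|$ as $Z$ ranges over random vectors in $\Omega$. They form a weakly compact convex set. By hypothesis no continuous linear functional strictly separates the uniform tuple from this set, so the set contains it. Multiply the resulting $Z$ by an independent fair sign. ∎

### C. Gaussian Sensors

The diffusion with generator $(1-t^2)\partial_t^2-2t\partial_t$ has a uniform stationary law. We would like to run one copy in each contest while remaining in $\Omega$. The drift points toward the origin, so it preserves $\Omega$. The difficulty is to find noise in $\ker H$ with the required variances. The next lemma provides this in dual form, with a margin.

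**Lemma 3.** *Fix $\varepsilon\in(0,1)$ and $R\ge1$. There are $\gamma_0,C>0$ such that a Gaussian $H$ has the following property with high probability. Suppose $\sigma\in[0,R]^n$, $\lambda\in\mathbb R^n$ and a matrix $Q\succeq0$ satisfy*
$$\sum_i(2\sigma_i-\sigma_i^2)\ge m+\varepsilon n,\tag{2}$$
*and $\sum_i\lambda_ig_i^2\le g^\top Qg$ for every $g\in\ker H$ supported on $\{i:\sigma_i>0\}$. Then*
$$\sum_i\sigma_i^2(\lambda_i+\gamma|\lambda_i|)\le C\operatorname{tr}Q\qquad\text{for }0\le\gamma\le\gamma_0.$$

The proof is in Appendix B. It controls all the relevant Hessians simultaneously by spectral concentration, an idea used by Subag [11]. In Appendix C, a penalty keeps (2) in force and the margin $\gamma$ absorbs the error caused by that penalty. This is what makes Theorem 3(1) exact. The converse is proved in Appendix D.

### D. Deterministic Sensors

**Lemma 4.** *Suppose $w_j>0$, $|\theta_j|\le1$ and $\sum_jw_j\theta_j\theta_j^\top\succeq\gamma I$ with $\gamma>0$. Then every finite family of vectors of length at most $\delta$ has a signed sum of the form $\sum_je_jw_j\theta_j$ with all $|e_j|\le3\pi\delta/\gamma$.*

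This lemma rests on the signing theorem in the recent preprint of Guo, Fang and Lu [12]. To prove Theorem 4, we split the contests into two groups using the theorem of Marcus, Spielman and Srivastava [13]. The groups take turns fixing a binary digit, and each absorbs the rounding error of the other. The details are in Appendices E and F.

## VI. Conclusion

When the Attacker knows the sensor, the number of readings is a poor guide to their value. For many contests, none worth more than a fixed multiple of the average, generic readings have no value up to 92.5% of the effective number of contests. At 95.5% they benefit a Breaker who is outnumbered at least two to one. We have not determined an exact threshold inside this window, and we have not optimized the constant in Theorem 4. Sensors unknown to the Attacker are outside our model.

## References

[1] G. Díaz-García, K. Paarporn and J. R. Marden, "The value of compromising strategic intent in General Lotto games," *American Control Conference*, 2025. arXiv:2410.01129.

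[2] S. Hart, "Discrete Colonel Blotto and General Lotto games," *Int. J. Game Theory*, 2008.

[3] D. Kovenock and B. Roberson, "Generalizations of the General Lotto and Colonel Blotto games," *Economic Theory*, 2021.

[4] J.-T. Brethouwer, B. van Ginkel and R. Lindelauf, "General Lotto games with scouts: Information versus strength," arXiv:2404.05841.

[5] O. Gross and R. Wagner, "A continuous Colonel Blotto game," RAND, 1950.

[6] B. Roberson, "The Colonel Blotto game," *Economic Theory*, 2006.

[7] V. Perchet, P. Rigollet and T. Le Gouic, "An algorithmic solution to the Blotto game using multi-marginal couplings," arXiv:2202.07318.

[8] P. Bickel, G. Kur and B. Nadler, "Projection pursuit in high dimensions," *PNAS*, 2018.

[9] A. Montanari and K. Zhou, "Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks," arXiv:2206.06526.

[10] A. Montanari and K. Zhou, "Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?" arXiv:2406.02970.

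[11] E. Subag, "Following the ground states of full-RSB spherical spin glasses," *Comm. Pure Appl. Math.*, 2021.

[12] S. Guo, E. X. Fang and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189.

[13] A. Marcus, D. Spielman and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, 2015.

[14] K. Fan, "Minimax theorems," *PNAS*, 1953.

[15] J. Silverstein and Z. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, 1995.

[16] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.

[17] G. Smirnov and R. Vershynin, "Discrepancy and Fisher information," arXiv:2605.13107.

[18] L. Lovász, J. Spencer and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, 1986.

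## Appendix

### A. Proofs of Lemma 1 and Theorem 2

The choices $\xi=0$ and $\xi=2v$ show that $\varphi\le1$ and $\varphi(0)=0$.

*The Attacker's guarantee.* Suppose the Attacker plays $t\xi$, with $\xi$ concealed and $t>0$. The signal is constant, so $y$ is independent of $\xi$. The Attacker spends $tc(\xi)$, and the Breaker earns at most $q(\xi)+X_B/(2t)$. Both quantities average under a finite lottery over such plays.

Let $f(X)$ be the infimum of the averaged payoff bound over lotteries costing at most $X$. This function is convex and nonincreasing. If $-\mu$ is a subgradient at $X_A$, then
$$f(X_A)+\mu X_A\le q(\xi)+\frac{X_B}{2t}+\mu tc(\xi)$$
for all $\xi$ and $t$. Minimizing gives $f(X_A)\le\varphi(\mu)-\mu X_A$.

*The Breaker's guarantee.* The case $\mu=0$ is trivial, so fix $\mu>0$. Let $\Delta=\{x\ge0:\|x\|_1\le1/\mu\}$, and for $s\in H\Delta$ let $\Delta_s=\{x\in\Delta:Hx=s\}$. Restrict the Breaker to $[0,1/\mu]^n$.

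Consider a finitely supported random $x\in\Delta_s$, with marginal distribution functions $F_i$. The Breaker's best payoff $b$ against it is concave and nondecreasing in the budget. Let $\lambda\ge0$ be a supergradient at $X_B$. Testing deterministic allocations gives
$$b\ge\lambda X_B+\sum_i\sup_{t\ge0}\big(v_iF_i(t)-\lambda t\big)=\lambda X_B+q(2\lambda x).$$
The vector $2\lambda x$ is concealed. The arithmetic–geometric mean inequality therefore gives $b+\mu\mathbb E\|x\|_1\ge\varphi(\mu)$.

The Breaker's restricted strategy set is convex and weakly compact. Its payoff is affine and upper semicontinuous because it wins ties. By the minimax theorem [14], one strategy earns at least $\varphi(\mu)-\mu\|x\|_1$ against every $x\in\Delta_s$.

Add $\varepsilon$ to each coordinate of this strategy. Use the result with probability $X_B/(X_B+n\varepsilon)$, and otherwise allocate zero. By compactness, every point of $\Delta$ whose signal is close enough to $s$ lies within $\varepsilon$ of $\Delta_s$. The guarantee thus holds, up to $O(\varepsilon)$, on a neighborhood of $s$. A finite cover of $H\Delta$ gives a measurable strategy. Outside $\Delta$ the guarantee is automatic because $\varphi\le1$. Averaging over $F_A$ and letting $\varepsilon\to0$ proves Lemma 1. ∎

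*Proof of Theorem 2.* Ignoring the signal gives the first inequality. For the second, take a concealed $\xi$ with $q(\xi)=0$ and cost $c$. Put $t=\max\{X_A/c,X_B\}$. The Attacker plays $t\xi$ with probability $p=X_A/(ct)$, and otherwise plays zero. The Breaker earns at most
$$1-p+\frac{pX_B}{2t}=U_B^*(X_A,cX_B).$$
Now let $c\downarrow\kappa$. When $c=1$, this strategy and the Breaker's classical strategy form an equilibrium.

For any concealed $\xi$, the vector $(\xi_i+2q_i)_i$ is concealed and has zero concession. Hence $c(\xi)\ge\kappa-2q(\xi)$. Suppose $r=X_B/X_A\le1/2$, and take $\mu=\kappa r/(2X_A)$. Then
$$q+\sqrt{2\mu X_Bc}=q+r\sqrt{\kappa c}\ge q+r\min\{\kappa,c\}\ge q+r(\kappa-2q)\ge r\kappa.$$
By Lemma 1 the value is at least $r\kappa/2=U_B^*(X_A,\kappa X_B)$. ∎

### B. Proof of Lemma 3

We may assume $m<n$, since otherwise (2) cannot hold.

**Step 1: bounded coefficients.** Fix $\varepsilon_1>0$, $R_1>0$ and a finite set $\mathcal A\subset\mathbb R$. We claim that, for some $\rho>0$, the following holds with high probability. Whenever $I\subseteq[n]$, $\lambda\in\mathcal A^I$ and $\sigma\in[0,R_1]^I$ satisfy
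$$\sum_I(2\sigma_i-\sigma_i^2)\ge m+\varepsilon_1n,\qquad\sum_I\lambda_i\sigma_i^2\ge\varepsilon_1n,$$
there is a subspace of $\ker H\cap\mathbb R^I$ of dimension at least $\rho n$ on which $\sum_i\lambda_ig_i^2\ge\rho|g|^2$.

Fix such data. Put $k=|I|\ge m+\varepsilon_1n$ and $p=(k-m)/k$. The average of $(\sigma_i-1)^2$ over $I$ is at most $p$. The space $\ker H\cap\mathbb R^I$ has the law of the range of a $k\times(k-m)$ Gaussian matrix $G$. Set
$$M=G^\top\operatorname{diag}(\lambda)G/k.$$
Let $f$ equal zero below $\varepsilon_1/4$, equal one above $\varepsilon_1/2$, and be linear in between. We first show that $\mathbb E\operatorname{tr}f(M)\ge2\rho_1n$ for large $n$, with $\rho_1>0$ independent of the data.

Suppose not. Pass to a subsequence on which $\mathbb E\operatorname{tr}f(M)/n\to0$ and both $p$ and the empirical law of $(\lambda_i,\sigma_i)$ converge. The Marchenko–Pastur theorem, in the form [15] that allows real diagonal weights, says that the spectral distribution of $M$ converges to a law $\nu$. Moreover, $s(x)=\int(x-u)^{-1}d\nu(u)$ satisfies
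$$x=\frac1{s(x)}+\mathbb E\frac{\lambda}{1-p\lambda s(x)}\tag{3}$$
for nonreal $x$. Here $\nu$ has no mass above $\varepsilon_1/4$.

By continuity, (3) holds for real $x>\varepsilon_1/4$, and $s(x)$ avoids the finitely many poles of the right side. Since $s(x)>0$ and $s(x)\to0$ as $x\to\infty$, the number $t=ps(x)$ satisfies $t\lambda<1$ almost surely. Completing the square gives
$$t\lambda\sigma^2\le(\sigma-1)^2+\frac{t\lambda}{1-t\lambda}.$$
Taking expectations and using (3), we obtain $t\varepsilon_1\le p+t(x-1/s(x))=tx$. This is false at $x=\varepsilon_1/2$.

Next, fix a large $L$. By the Hoffman–Wielandt inequality, $\operatorname{tr}f(M)$ is $O(1)$-Lipschitz in the Frobenius norm of $G$ on the set $\|G\|\le L\sqrt k$. Apply Gaussian concentration to a Lipschitz extension with values in $[0,n]$. Except with probability
$$e^{-c_Ln^2}+e^{-(L-2)^2\varepsilon_1n/2},$$
we have $\|G\|\le L\sqrt k$ and at least $\rho_1n$ eigenvalues of $M$ exceed $\varepsilon_1/4$. On the image under $G$ of their eigenspace, $\sum_i\lambda_ig_i^2\ge\varepsilon_1|g|^2/(4L^2)$. For large $L$, a union bound over the $(|\mathcal A|+1)^n$ pairs $(I,\lambda)$ proves the claim.

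**Step 2: moving one coordinate.** There is $C_1$ such that, with high probability, for every $T$ with $|T|\ge m+\varepsilon n/2$ and every $i\notin T$, some $g\in\ker H$ supported on $T\cup\{i\}$ has $g_i=1$ and $|g|^2\le C_1$.

This is a standard net argument. With high probability $\|H\|\le3\sqrt n$. For a fixed unit vector $y$ and $t\in(0,1)$,
$$\mathbb P\big[|H_T^\top y|\le2t\sqrt n\big]\le(C_0t)^{|T|},$$
where $C_0\ge1$ depends only on $\varepsilon$. Take a union bound over $T$ and a $(t/3)$-net of size at most $(7/t)^m$. The failure probability is at most $(14C_0t^{\varepsilon/2})^n$, which tends to zero for small $t$. Hence every $H_T$ has least singular value at least $t\sqrt n$. We can then solve $H_Tg_T=-h_i$ with $|g_T|\le3/t$.

**Step 3: arbitrary coefficients.** It suffices to treat $\gamma=\gamma_0=\varepsilon/(96R^2)$. Discard the coordinates with $\sigma_i=0$. We may assume that the left side of the conclusion is positive. After scaling $\lambda$ and $Q$,
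$$\sum_i\sigma_i^2|\lambda_i|=n,\qquad\sum_i\sigma_i^2\lambda_i>-\gamma n.$$
It is enough to show that $\operatorname{tr}Q$ is at least a constant multiple of $n$.

For $a\in(0,1)$ let $I_a=\{i:\sigma_i\ge a,\ \sigma_i^2|\lambda_i|\le1/a\}$. On $I_a$ we have $|\lambda_i|\le a^{-3}$. At most $an$ indices violate the second condition, so
$$\sum_{i\notin I_a}(2\sigma_i-\sigma_i^2)\le3an,\qquad\sum_{i\notin I_a}\sigma_i^2\le2R^2an.$$
Take $a=\varepsilon/6$ and $T=I_a$, so that $|T|\ge m+\varepsilon n/2$. Choose $b\in(0,a]$ with $2R^2b/a^3\le\gamma/(2C_1^2)$. Put $I=I_b$ and $S=\{i\notin I:\lambda_i>0\}$.

*Case 1: $\sum_S\sigma_i^2\lambda_i\ge\gamma n$.* Let $P$ be the orthogonal projection onto $\ker H\cap\mathbb R^{S\cup T}$, and let $X=P\operatorname{diag}(\sigma_i^2\mathbf 1_{i\in S})P$. Step 2 gives $P_{ii}\ge1/C_1$ on $S$, so $X_{ii}\ge\sigma_i^2/C_1^2$ there. Also $0\preceq X\preceq R^2\mathrm{Id}$ and $\operatorname{tr}X\le2R^2bn$. Therefore
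$$R^2\operatorname{tr}Q\ge\operatorname{tr}(QX)\ge\sum_i\lambda_iX_{ii}\ge\frac{\gamma n}{C_1^2}-\frac{2R^2bn}{a^3}\ge\frac{\gamma n}{2C_1^2}.$$

*Case 2: $\sum_S\sigma_i^2\lambda_i<\gamma n$.* Then $\sum_I\sigma_i^2\lambda_i>-2\gamma n$, and the positive terms of this sum total at least $(1-3\gamma)n/2\ge n/4$. Multiply $\sigma_i$ by $1+8\gamma$ wherever $\lambda_i>0$. The resulting $\sigma'\in[0,2R]^I$ satisfies
$$\sum_I\lambda_i\sigma_i'^2\ge2\gamma n,\qquad\sum_I(2\sigma_i'-\sigma_i'^2)\ge m+\frac{\varepsilon n}2-24\gamma R^2n=m+\frac{\varepsilon n}4.$$
Round each $\lambda_i$, $i\in I$, down to a multiple of $\gamma/(4R^2)$. This loses at most $\gamma n$ in the first sum, and the rounded values lie in a fixed finite set. Step 1, with $\varepsilon_1=\gamma$, gives a subspace of dimension at least $\rho n$ on which $g^\top Qg\ge\rho|g|^2$. Hence $\operatorname{tr}Q\ge\rho^2n$. ∎

### C. Proof of Theorem 3, Item 1

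Put $\alpha_0=3\pi^2/32$, and note that $n/D\le N\le n$. Constants in this proof depend only on $\alpha$ and $D$.

**Step 1: a penalty.** For $\theta\in[0,1]$ let
$$\mathcal L_\theta=\theta(1-t^2)\partial_t^2-2t\partial_t.$$
Let $\nu_\theta$ have density proportional to $(1-t^2)^{1/\theta-1}$ on $[-1,1]$, with $\nu_0=\delta_0$. On polynomials, $\mathcal L_\theta$ is triangular with distinct eigenvalues $-\ell_k$, where $\ell_k=\theta k(k-1)+2k$. Its monic eigenpolynomials $p_k$ therefore depend continuously on $\theta$. Integration by parts gives $\int p_k\,d\nu_\theta=0$ for $k\ge1$.

Let $r(t)=\frac{3\pi}8\sqrt{1-t^2}$. On $[0,1]$, the function $2r-r^2-\alpha_0$ is positive at zero, changes sign once, and has integral zero. For $\theta>0$ the density of $\nu_\theta$ is even and nonincreasing on $[0,1]$. Hence
$$\int(2r-r^2)\,d\nu_\theta\ge\alpha_0\qquad\text{for all }\theta\in[0,1].\tag{4}$$

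Use the two probability vectors $w^1_i=v_i$ and $w^2_i=Nv_i^2$ to define
$$M_{jk}(z)=\sum_iw_i^jp_k(z_i),\qquad\Psi_\theta(z)=\sum_{j=1}^2\sum_{k=1}^KM_{jk}(z)^2.$$
For $z\in[-1,1]^n$ put $\sigma_i=Nv_i\,r(z_i)\in[0,2D]$. Then
$$\frac1N\sum_i(2\sigma_i-\sigma_i^2)=2\sum_iw_i^1r(z_i)-\sum_iw_i^2r(z_i)^2.$$
Approximate $r$ uniformly by a polynomial, and expand this polynomial and $r^2$ in the $p_k$. The coefficients are bounded uniformly in $\theta$. By (4), there are constants $K$ and $\eta>0$ such that $\Psi_\theta(z)\le\eta$ makes the last display at least $(\alpha+\alpha_0)/2$. This implies (2) with $\varepsilon=(\alpha_0-\alpha)/(2D)$. From now on, assume that $H$ has the property in Lemma 3.

**Step 2: conditions at a maximum.** We have
$$\nabla^2\Psi_\theta=\operatorname{diag}(e)+2\sum_{j,k}\nabla M_{jk}\nabla M_{jk}^\top,\qquad e_i=2\sum_{j,k}M_{jk}w_i^jp_k''(z_i).$$
Thus $\sum_i|e_i|\le C\sqrt{\Psi_\theta}$. The eigenvalue equation gives
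$$\theta\sum_i(1-z_i^2)e_i-2z\cdot\nabla\Psi_\theta=-2\sum_{j,k}\ell_kM_{jk}^2\le-4\Psi_\theta.\tag{5}$$

Let $F(z)=\sum_if_i(z_i)$ with $f_i\in C^1[-1,1]\cap C^2(-1,1)$, and let $\beta>0$. Suppose $z$ maximizes $F-\beta\Psi_\theta$ on $\Omega$ and $\Psi_\theta(z)\le\eta$. Moving toward the origin is feasible, so
$$z\cdot\nabla(F-\beta\Psi_\theta)\ge0.\tag{6}$$
If $g\in\ker H$ vanishes wherever $|z_i|=1$, we may also move in both directions along $(g_i/(Nv_i))_i$. The second-order condition is then the hypothesis of Lemma 3, with
$$\lambda_i=\frac{f_i''(z_i)-\beta e_i}{(Nv_i)^2},\qquad g^\top Qg=2\beta\sum_{j,k}\Big(\sum_i\frac{w_i^j}{Nv_i}p_k'(z_i)g_i\Big)^2.$$
Since $w_i^j/(Nv_i)\le D/n$, we have $\operatorname{tr}Q=O(\beta/n)$. Enlarging $C$, we obtain for all $0\le\gamma\le\gamma_0$
$$\sum_i(1-z_i^2)\big(f_i''-\beta e_i+\gamma|f_i''-\beta e_i|\big)\le C\beta/n.\tag{7}$$
Terms with $|z_i|=1$ are read as zero.

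**Step 3: the penalty can be made small.** The function $\omega(\theta)=\min_\Omega\Psi_\theta$ is continuous, and $z=0$ shows that $\omega(0)=0$. If $\omega(\theta)\le\eta$, apply (5)–(7) at a minimizer with $F=0$, $\beta=1$ and $\gamma=0$. This gives $4\omega(\theta)\le C/n$. So $\omega$ takes no value in $(C/(4n),\eta]$. For large $n$, continuity yields $\omega(1)\le\eta/2$.

**Step 4: exact uniformity.** For a continuous even $u$, let $\bar u=\int_0^1u$. Let $f$ be the even function with $f(0)=0$ and
$$f'(t)=-\frac1{1-t^2}\int_t^1(u-\bar u),\qquad0\le t<1.$$
Then $f\in C^1[-1,1]\cap C^2(-1,1)$ and $\mathcal L_1f=u-\bar u$. Define
$$\mathcal Tu=(1-t^2)f''=u-\bar u+2tf'.$$
This function is continuous and even, vanishes at $\pm1$, and satisfies $\|\mathcal Tu\|_\infty\le4\|u\|_\infty$.

Fix $\gamma=\min\{\gamma_0,1/8,4\eta/C^2\}$, and let $g_1,\dots,g_n$ be test functions as in Lemma 2. The map $u\mapsto g_i-\gamma|\mathcal Tu|$ is a contraction. Its fixed point gives an even $f_i$ with
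$$\mathcal L_1f_i+\gamma(1-t^2)|f_i''|=g_i+\gamma J_i,\qquad J_i=\int_0^1(1-t^2)|f_i''|\,dt.\tag{8}$$
Since $f_i'(0)=0$, the oscillation of $f_i$ is at most $\int_0^1(1-t)|f_i''|\le J_i$. Put $J=\sum_iJ_i$. If $J=0$, all the $g_i$ vanish and there is nothing to prove.

Otherwise take $\beta=2J/\eta$, and let $z$ maximize $F-\beta\Psi_1$ on $\Omega$. Comparison with a minimizer of $\Psi_1$ gives $\Psi_1(z)\le\eta/2+J/\beta=\eta$. Combining (5)–(8),
$$\sum_ig_i(z_i)+\gamma J\le\beta\Big(-4\Psi_1+\gamma C\sqrt{\Psi_1}+\frac Cn\Big)\le\frac{2J}\eta\Big(\frac{\gamma^2C^2}{16}+\frac Cn\Big).$$
For $n\ge4C/(\eta\gamma)$, the right side is at most $\gamma J$. This bound on $n$ does not depend on the test functions. Hence $\sum_ig_i(z_i)\le0$, and Lemma 2 gives $\kappa=1$. ∎

### D. Proof of Theorem 3, Item 2

Let $Y$ be standard normal. For $u\in[-1,1]$, choose $t\in[-\infty,\infty]$ with $u=\mathbb E\operatorname{sgn}(Y+t)$, and set
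$$\iota(u)=\mathbb E[Y\operatorname{sgn}(Y+t)]=\sqrt{2/\pi}\,e^{-t^2/2}.$$
If $u$ is uniform, then $t$ is standard normal and $\mathbb E\iota(u)=1/\sqrt\pi$.

Let $y\in\mathbb R^n$ be a standard Gaussian vector. For $a^2+b^2=1$,
$$ay_iu_i+b\,\iota(u_i)\le\mathbb E_Y|ay_i+bY|.$$
The $v$-weighted sum of the right sides converges in probability to $\sqrt{2/\pi}$, uniformly over $(a,b)$. So, with high probability,
$$\Big(\sum_iv_iy_iu_i\Big)^2+\Big(\sum_iv_i\iota(u_i)\Big)^2\le\frac2\pi+o(1)\qquad\text{for all }u\in[-1,1]^n.\tag{9}$$

Choose $3/\pi<\alpha'<\min\{\alpha,1\}$, and put $\tau=(\alpha'/3-1/\pi)/2$. Define
$$\Theta(u)=\Big(\sum_iv_i\iota(u_i)\Big)^2+\alpha'N\sum_iv_i^2u_i^2\le2.$$
For a small $\varepsilon>0$, let $E$ consist of the vectors $w=x+e$ with $x=(v_iu_i)_i$, $\Theta(u)\ge2/\pi+\tau$ and $\|e\|_1\le\varepsilon^2$. We show that $E$ misses $\ker H$ with high probability.

For such a vector, $\iota^2\le2/\pi$ gives $|x|^2\ge\tau/n$, and (9) gives $y\cdot x\le\sqrt{\alpha'N}\,|x|$. The set $S=\{i:|e_i|>\varepsilon/n\}$ has at most $\varepsilon n$ elements. Let $w'$ be $w$ with its coordinates in $S$ set to zero. Then $|w'-x|^2\le2D^2\varepsilon/n$, so $|w|\ge|w'|\ge(1-O(\sqrt\varepsilon))|x|$.

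With high probability $\sum_iy_i^4\le4n$. Cauchy–Schwarz then gives $|y|\le2\sqrt n$ and $|y_S|\le2\varepsilon^{1/4}\sqrt n$. Since $y\cdot w\le y\cdot x+|y||w'-x|+|y_S||w|$, we obtain
$$\sup_{w\in E}\frac{y\cdot w}{|w|}\le\sqrt{\alpha'N}+O(\varepsilon^{1/4})\sqrt n.$$
The supremum is always at most $|y|$, so its expectation $W$ obeys the same bound up to $o(\sqrt n)$. Gordon's theorem [16] states that
$$\inf_{w\in E}|Hw|/|w|\ge\sqrt{m-1}-W-t$$
with probability at least $1-e^{-t^2/2}$. Since $m\ge\alpha N$ and $N\ge n/D$, a small fixed $\varepsilon$ gives $E\cap\ker H=\emptyset$ with high probability.

Now let $\xi$ be concealed, with $q(\xi)=0$ and cost $c$. By quantile coupling, $\xi_i=v_i(1+U_i)+d_i$, where each $U_i$ is uniform on $[-1,1]$, $d\ge0$ and $\mathbb E\|d\|_1=c-1$. Then
$$\xi-\mathbb E\xi=(v_iU_i)_i+(d-\mathbb Ed)\in\ker H.$$
Jensen's inequality gives $\mathbb E\Theta(U)\ge1/\pi+\alpha'/3=2/\pi+2\tau$. Hence $\Theta(U)\ge2/\pi+\tau$ with probability at least $\tau/2$. On that event $\|d-\mathbb Ed\|_1>\varepsilon^2$. Thus $2(c-1)\ge\tau\varepsilon^2/2$, and $\kappa\ge1+\tau\varepsilon^2/4$. ∎

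### E. Proof of Lemma 4

We use [12, Corollary 2.3]. It states that if a bounded, open, symmetric convex set $K\subset\mathbb R^d$ supports a probability density $\rho$ of bounded variation with $\int|\partial_u\rho|\le k|u|$ for all $u$, then any finite family of vectors of length at most $1/(3k)$ has a signed sum in $K$.

First suppose $\sum_jw_j\theta_j\theta_j^\top=I$, and let $K=\{\sum_jz_jw_j\theta_j:|z_j|<1\}$. We construct a density with $k=\pi$. It extends the cosine-squared density on the cube used in [17] and [12].

Let $\psi(s)=\frac2\pi\arctan(s/\pi)$, so that $1/\psi'(s)=(\pi^2+s^2)/2$. The map $x(y)=\sum_jw_j\psi(\theta_j\cdot y)\theta_j$ has the positive definite Jacobian
$$A(y)=\sum_jw_j\psi'(\theta_j\cdot y)\theta_j\theta_j^\top.$$
It is therefore a diffeomorphism from $\mathbb R^d$ onto an open set $O\subseteq K$. On $O$ define
$$V(x(y))=\sum_jw_j\log\big(1+(\theta_j\cdot y)^2/\pi^2\big).$$
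Differentiation gives $\nabla_xV=y$ and $\nabla_x^2V=A^{-1}$. Let $\rho$ be proportional to $e^{-V}$ on $O$ and zero elsewhere.

Concavity of the logarithm gives $V\ge\log(1+|y|^2/\pi^2)$, and $|y|\to\infty$ at $\partial O$. Hence $\rho$ and $\nabla\rho=-y\rho$ tend to zero there, and $|y|^2\rho$ is bounded. Integration by parts along lines shows that the finite matrix $J=\mathbb E_\rho[yy^\top]$ equals $\mathbb E_\rho[A^{-1}]$. Jensen's operator inequality for the inverse gives
$$J\preceq\sum_jw_j\,\mathbb E_\rho\Big[\frac1{\psi'(\theta_j\cdot y)}\Big]\theta_j\theta_j^\top\preceq\frac{\pi^2+\|J\|}2\,I.$$
So $\|J\|\le\pi^2$, and $\int|\partial_u\rho|=\mathbb E_\rho|u\cdot y|\le\pi|u|$. Scaling the cited result proves the lemma in this case.

In general, let $T=\sum_jw_j\theta_j\theta_j^\top$. Apply the first case to $w_j'=w_j/\gamma$ and $\theta_j'=\gamma^{1/2}T^{-1/2}\theta_j$. The map $(\gamma T)^{-1/2}$ sends $w_j\theta_j$ to $w_j'\theta_j'$ and has norm at most $1/\gamma$, which gives the stated bound. ∎

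### F. Proof of Theorem 4

Let $\delta=1/100$. Work in the span of the $a_i$, with coordinates chosen so that $\sum_ia_ia_i^\top/w_i=I$. By (1), the vectors $\theta_i=a_i/w_i$ have length at most one. In particular $|a_i|\le\delta$.

**Step 1: two groups.** By [13, Theorem 1.4], if independent finitely supported random vectors $u_i$ satisfy $\sum_i\mathbb Eu_iu_i^\top=I$ and $\mathbb E|u_i|^2\le\epsilon$, then some outcome has $\|\sum_iu_iu_i^\top\|\le(1+\sqrt\epsilon)^2$.

In twice the dimension, let $u_i=(\sqrt{w_i/0.6}\,\theta_i,0)$ with probability $0.6$, and $u_i=(0,\sqrt{w_i/0.4}\,\theta_i)$ otherwise. We may take $\epsilon=2\delta$, and $(1+\sqrt{0.02})^2<4/3$. This gives a partition $P_1,P_2$ whose matrices $T_k=\sum_{P_k}w_i\theta_i\theta_i^\top$ satisfy $T_1\preceq0.8I$ and $T_2\preceq0.6I$. Since $T_1+T_2=I$, we have $T_1\succeq0.4I$ and $T_2\succeq0.2I$.

By Lemma 4, every subfamily of $(a_i)_{i\in P_1}$ has a signed sum that is cancelled by coefficients of size at most $1/2$ on $P_2$. With the groups exchanged, coefficients of size at most $1/4$ suffice.

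**Step 2: unbiased rounding.** For every $x\in[-1,1]^{P_1}$ there are random $\zeta\in\{\pm1\}^{P_1}$ and $e\in[-1,1]^{P_2}$ with
$$\mathbb E\zeta=x,\qquad\mathbb Ee=0,\qquad\sum_{P_1}(\zeta_i-x_i)a_i+\sum_{P_2}e_ja_j=0.\tag{10}$$
The same holds with the groups exchanged and all $|e_j|\le1/2$.

We randomize the rounding argument of [18]. Suppose all $x_i\in1+2^{-k}\mathbb Z$, where $k\ge0$. Take the signs and cancelling coefficients from Step 1 for the coordinates outside $1+2^{1-k}\mathbb Z$. Multiply them by $2^{-k}$ and by one fair random sign. Add the signs to $x$ and the coefficients to $e$, starting from $e=0$. Repeat down to $k=0$. The step sizes sum to less than two, which gives (10). General $x$ follows by taking weak limits. Replacing $e$ by $\mathbb E[e\mid\zeta]$ makes the law finitely supported.

**Step 3: alternating digits.** Start with $x^1=0$ on $P_1$. At stage $k\ge1$, use fresh randomness to do the following.

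1. Round $x^k$ to signs $\zeta^k$ on $P_1$. Let $y^k\in[-1,1]^{P_2}$ be the cancelling vector.
2. Round $y^k$ to signs $\zeta^k$ on $P_2$. Let $x^{k+1}\in[-1,1]^{P_1}$ be twice the cancelling vector.

Adding the two instances of (10) gives
$$\sum_{i=1}^n\zeta_i^ka_i=\sum_{i\in P_1}\Big(x_i^k-\tfrac12x_i^{k+1}\Big)a_i.$$
Set $Z=\sum_{k\ge1}2^{-k}\zeta^k$. The right sides telescope, so $Z\in\Omega$.

Each cancelling vector has conditional mean zero given all earlier roundings. Those roundings include all earlier digits of the group that receives it. Hence $\mathbb E[\zeta_i^k\mid\zeta_i^1,\dots,\zeta_i^{k-1}]=0$ for every $i$ and $k$. The digits of each coordinate are therefore independent fair signs, and $Z_i$ is uniform on $[-1,1]$. Lemma 2 gives $\kappa=1$. ∎
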